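\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\main}{\textsc{RepairedCholesky}}
\newcommand{\walk}{\textsc{WalkSample}}
\newcommand{\repair}{\textsc{Repair}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
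#1\begin{enumerate}\setlength{\itemsep}{0pt}#2\end{enumerate}\end{minipage}}\end{center}}

\title{Approximate Gaussian Elimination for Laplacians\\ in $m(\log\log n)^{O(1)}$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kyng and Sachdeva compute an $\eps$-approximate Cholesky factorization of a graph Laplacian in time $O(\eps^{-2}m\log^3n)$. We reduce the running time and the size of the factor to $\eps^{-2}m\log^{O(1)}(\eps^{-1}\log n)$, for arbitrary positive edge weights. For constant $\eps$ this is $m(\log\log n)^{O(1)}$. We also show that the bound is optimal on sparse graphs, up to the power of $\log(\eps^{-1}\log n)$. The algorithm draws too few samples for matrix concentration to hold, and then locates and redraws the samples in the few places where it fails. The analysis rests on a concentration bound for locally flat vectors whose sample size has no $\log n$ factor and which remains valid after the redrawing.
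\end{abstract}

\section{Introduction}

The Laplacian of a graph with positive edge weights $w$ is the symmetric matrix $L$ with quadratic form $x^\top Lx=\sum_{uv}w_{uv}(x_u-x_v)^2$. Linear systems in these matrices describe electrical networks and discretized elliptic equations, and they form the inner loop of many graph algorithms. Spielman and Teng~\cite{ST04} showed that they can be solved in nearly linear time. Throughout, the input graph is simple and connected, with $n$ vertices and $m$ edges.

\paragraph{Approximate Cholesky Factorization.}
Exact elimination can turn a sparse Laplacian into a dense one, so one settles for an approximation. An \emph{$\eps$-approximate Cholesky factorization} of $L$ consists of a permutation matrix $\Pi$, a lower triangular matrix $\cL$ and a diagonal matrix $\cD$ with
\[
(1-\eps)L\preceq \Pi\cL\cD\cL^\top\Pi^\top\preceq(1+\eps)L .
\]
Kyng and Sachdeva~\cite{KS16} obtain one with $O(\eps^{-2}m\log^3n)$ non-zeros, in the same expected time, by sampling the edges that elimination creates. They first split each edge into $\Theta(\eps^{-2}\log^2n)$ copies, so that a matrix concentration inequality applies. Such inequalities charge at least one factor of $\log n$, because a large graph has many places where the samples can be unlucky.

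\paragraph{Our Results.}
We remove all three factors of $\log n$. In outline, our algorithm \main{} is the following.
\begin{quote}\tt
Repeat O(log log n) times:\\
\hspace*{1em}Eliminate a constant fraction of the vertices by sampling short walks.\\
\hspace*{1em}Find the places where the error is large, and resample there.\\
Sparsify the small remaining graph and factor it.
\end{quote}
We work on a Real RAM whose integer registers have $\Theta(\log n)$ bits and support the usual word operations.

\begin{theorem}\label{thm:intro}
\main{} computes, in expected time $m(\log\log n)^{O(1)}$, a factorization $Z=\Pi\cL\cD\cL^\top\Pi^\top$ such that $\frac12L\preceq Z\preceq\frac32L$ with probability $1-1/\mathrm{poly}(n)$. The expected number of non-zeros in $\cL$ is $m(\log\log n)^{O(1)}$.
\end{theorem}

For general $\eps$, Theorem~\ref{thm:main} gives time and size $\eps^{-2}m\log^{O(1)}(\eps^{-1}\log n)$. Only the last factor of this bound can be improved, whichever elimination order is used.

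\begin{theorem}\label{thm:lower}
For every sufficiently small $\eps>0$ there are infinitely many unweighted regular graphs of degree $\log^{O(1)}(1/\eps)$ for which every $\eps$-approximate Cholesky factorization has at least $\eps^{-2}m/\log^{O(1)}(1/\eps)$ non-zeros in $\cL$.
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. Our improvement is asymptotic: the powers of $\log\log n$ are large, and we have not optimized them.

\paragraph{Technical Contributions.}
The first idea is to measure error in the space $\R^m$ indexed by the original edges. Each edge created by the algorithm stands for a walk in the input graph, and we keep track of that walk. The error of a round is then an $m\times m$ matrix $Y$ whose norm bounds the relative spectral error. Unlike the usual error matrix, which is normalized by $L^{+}$, the matrix $Y$ is a short product of sparse matrices with small entries, whatever the edge weights are.

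The second idea is to enforce only a local condition on $Y$. For $p=(\log\log n)^{O(1)}$, we use Moser--Tardos resampling to make every row of $Y^p$ short. Violations are so rare that each can be handled by brute force. To find them we need $O(\log n)$ random projections. By the product structure of $Y$, each projection needs only $(\log\log n)^{O(1)}$ bits of precision, so all of them together fit in a few words per coordinate.

Short rows of $Y^p$ do not by themselves bound $\norm{Y}$ when $p\ll\log n$. They do force an eigenvector with a large eigenvalue to be \emph{flat}: each of its entries is tiny compared with the mass around it. The third idea is a concentration bound that holds for all flat vectors at once (Theorem~\ref{thm:flat}). In its sample size, the logarithm of a neighborhood size replaces $\log n$. This bound rules out the remaining large eigenvalues.

\paragraph{Comparison to other factorization algorithms.}
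A remark in~\cite{KS16} sketches a variant with running time $O(m\log^2n\log\log n)$. The fastest earlier construction we know is the sparsified Schur complement chain of Kyng, Lee, Peng, Sachdeva and Spielman~\cite{KLPSS16}. It is a block factorization of constant accuracy and takes time $O(m\log n+n\log^{2+o(1)}n)$; the $o(1)$ can be dropped if parallel depth is ignored. To our knowledge, no bound of $o(n\log^2n)$ was known even for bounded-degree graphs. Later work has treated parallel algorithms~\cite{SZ23,BZ26} and practical sampling rules~\cite{GKS23,BKZ26,CMG26}.

Constant-accuracy factors with only $O(n)$ non-zeros exist~\cite{LPS15,KLPSS16}, and we do not match that size. They are built from linear-size sparsifiers, for which the recent algorithm of Vaughn~\cite{Vau26} takes time $O(m\log^2n+n\log^3n(\log\log n)^4)$.

\paragraph{Comparison to Laplacian solvers.}
Jambulapati and Sidford~\cite{JS21} solve a system $Lx=b$ in expected time $m(\log\log n)^{O(1)}$ per digit of accuracy. Their recursive method uses preconditioners that are good in expectation, and it does not produce a Cholesky factorization. Theorem~\ref{thm:intro} gives an explicit spectral approximation within a bound of the same form. Once it has been computed, iterative refinement handles every right-hand side deterministically.

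\paragraph{Sources of our techniques.}
Eliminating a diagonally dominant set of low-degree vertices comes from~\cite{LPS15,KLPSS16}. Sampling a Schur complement by extending edges to random walks comes from~\cite{DPPR17,DGGP19}. Sachdeva and Zhao~\cite{SZ23} combine the two, and their algorithm is the closest to our sampling step. Bilu and Linial~\cite{BL06} used the local lemma to bound the spectral norm of a signed adjacency matrix, and they also treated small and large sets separately. Resampling a core family of events while bounding the others under the resulting distribution is an idea of Haeupler, Saha and Srinivasan~\cite{HSS11}. Our multiscale argument is modeled on restricted isometry proofs~\cite{Bou14,HR16}. The final sparsification step follows Koutis, Levin and Peng~\cite{KLP16}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Conventions.}
Real arithmetic, square roots and comparisons take unit time. So do arithmetic, shifts and bitwise operations on $\Theta(\log n)$-bit integers, and drawing a uniform word or a uniform real in $[0,1]$. We do not use a floor operation on reals. Put
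\[
\Lambda=\log_2(\eps^{-1}\log_2n).
\]
We assume that $n$, and hence $\Lambda$, exceeds a large constant. We also assume $\eps\ge1/n$, since otherwise exact elimination takes time $O(n^3)=O(\eps^{-2}m)$. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c'}$, where the constant $c'$ can be chosen freely at the cost of constant factors. The $i$th standard basis vector is $\ee_i$.

\paragraph{Multi-Graphs and Lifts.}
For a multi-edge $e$ with ordered endpoints $u,v$, let $b_e=\ee_u-\ee_v$. A loopless multi-graph $H$ has Laplacian $L_H=\sum_ew_eb_eb_e^\top$ and weighted degrees $d_v$. Let $\Gamma\in\R^{n\times m}$ have one column $\sqrt{w_e}\,b_e$ for each edge of the input graph, so that $L=\Gamma\Gamma^\top$. For symmetric $Y\in\R^{m\times m}$,
\begin{equation}\label{eq:push}
-\norm{Y}L\preceq\Gamma Y\Gamma^\top\preceq\norm{Y}L .
\end{equation}
A \emph{lift} of a multi-edge $e$ of $H$ is a vector $a_e\in\R^m$ with $\Gamma a_e=\sqrt{w_e}\,b_e$. If $A$ has the lifts as its columns, then $L_H=\Gamma AA^\top\Gamma^\top$.

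An \emph{arc} is a multi-edge with a direction. For an arc $e$ from $u$ to $v$, let $\bar a(e)=\pm a_e/\sqrt{w_e}$, with the sign chosen so that $\Gamma\bar a(e)=\ee_u-\ee_v$. For a walk $Q$, let $\bar a(Q)=\sum_{e\in Q}\bar a(e)$. Sums over the arcs of a walk always count repetitions. If $Q$ goes from $u$ to $v$, then $\Gamma\bar a(Q)=\ee_u-\ee_v$.

\paragraph{Walk Structure of Elimination.}
Let $F$ be a set of vertices of $H$, each of which sends at least half of its weight outside $F$. Order $F$ arbitrarily, and regard the other vertices of $H$ as coming after $F$. A walk $Q$ with arcs $e_1,\dots,e_t$ and vertices $v_0,\dots,v_t$, where $t\ge1$, has length $|Q|=t$ and weight
\[
\omega(Q)=\frac{w_{e_1}\cdots w_{e_t}}{d_{v_1}\cdots d_{v_{t-1}}}.
\]
An \emph{excursion} is a walk whose interior vertices are in $F$ and whose two ends are not. A \emph{leg of $v\in F$} is a walk that starts at $v$, has all its interior vertices before $v$, and ends at a vertex after $v$.

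To \emph{extend} a walk $Q$ with interior in $F$, run an independent weighted random walk from each end until it is outside $F$. An end that is already outside $F$ takes no step. The result is an excursion $P$ with a marked occurrence of $Q$, and each such pair has probability $\omega(P)/\omega(Q)$. Therefore
\begin{equation}\label{eq:occ}
\sum_{\text{excursions }P}\omega(P)\cdot\#\{\text{occurrences of $Q$ in $P$}\}=\omega(Q).
\end{equation}
Every step leaves $F$ with probability at least $1/2$. So the extension of an arc has length greater than $t$ with probability $O(2^{-t/2})$.

\paragraph{Probabilistic Tools.}
We use the following form of Bernstein's inequality, for both scalars and matrices.

\begin{theorem}[\cite{Tro12}]\label{thm:bern}
Let $X_s$ be independent, centered, symmetric $d\times d$ matrices with $\norm{X_s}\le M$ and $\norm{\sum_s\E X_s^2}\le V$. For $h>0$, we have $\norm{\sum_sX_s}\le2(\sqrt{Vh}+Mh)$ except with probability at most $2de^{-h}$.
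\end{theorem}

Consider finitely many independent variables and a finite family of bad events, each assigned a set of variables that determines it. Two events are \emph{neighbors} if their sets meet. The Moser--Tardos process draws all the variables. While some bad event holds, it picks any such event and redraws its variables.

\begin{theorem}[\cite{MT10}; {\cite[Theorem 2.2]{HSS11}}]\label{thm:mt}
Suppose that, for some $\gamma\in(0,1)$, each bad event has at most $D$ neighboring bad events and has probability at most $\gamma(1-\gamma)^D$. Then each bad event is resampled at most $\gamma/(1-\gamma)$ times in expectation. Moreover, an arbitrary event with at most $k$ neighboring bad events holds at the end with probability at most $(1-\gamma)^{-k}$ times its original probability.
\end{theorem}

\section{The \main{} Algorithm}\label{sec:alg}

The precise version of Theorem~\ref{thm:intro} is as follows. We prove it in Section~\ref{sec:analysis}.

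\begin{theorem}\label{thm:main}
Fix $c>0$. Let $L$ be the Laplacian of a connected graph with $n$ vertices, $m$ edges and arbitrary positive weights, and let $0<\eps\le1/2$. With probability at least $1-n^{-c}$, $\main(L,\eps)$ returns an $\eps$-approximate Cholesky factorization of $L$. Its expected running time is $\eps^{-2}m\Lambda^{O(1)}$, and the expected number of non-zeros in $\cL$ is $O(\eps^{-2}m\Lambda^{16})$.
\end{theorem}

We need two subroutines, which are given in Appendices~\ref{app:norms} and~\ref{app:finish}. Call a matrix \emph{$b$-tame} if each row and column has at most $2^b$ non-zeros, all of absolute value at most $2^b$.

\begin{lemma}\label{lem:norms}
Let $M$ be given as a product of $t$ sparse $b$-tame matrices, where $b\ge\log\log n$. Let $S\le n^{O(1)}$ be their total number of rows, columns and non-zeros. In time $(S+n)(tb)^{O(1)}$ we can compute numbers $\tau_i$ such that, w.h.p., every row $M_i$ satisfies
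$\norm{M_i}^2\le\tau_i\le8\norm{M_i}^2+2^{-b}$.
\end{lemma}

\begin{lemma}\label{lem:finish}
There is an absolute constant $c_0\ge1$ with the following property. Given a connected multi-graph $H$ with $\nu\le n$ vertices and $N\le n^{O(1)}$ multi-edges, we can compute w.h.p.\ an $(\eps/4)$-approximate Cholesky factorization of $L_H$. The expected time is $O(N+\nu2^{c_0\Lambda})$, and the expected number of non-zeros is $O(\nu2^{c_0\Lambda})$.
\end{lemma}

\paragraph{Parameters.}
Set
\[
\ell=\lceil32(c_0\Lambda+1)\rceil,\qquad \eta=\frac{\eps}{8\ell},\qquad \mu=\frac{\eta}{100},\qquad \rho=\eps^{-2}\Lambda^{14},\qquad N=40\rho m .
\]
There will be at most $\ell$ rounds, each with error at most $2\eta$ and at most $N$ multi-edges. Let $T=\Theta(\Lambda)$ be an integer and let $\Delta=2^{\Theta(\Lambda^3)}$ be a power of two. Their constants are chosen, in that order, large enough for Lemma~\ref{lem:scheme}. Finally, let $p=5\log_2\Delta$.

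\algbox{\textbf{Algorithm 1:} $\main(L,\eps)$}{
\item Let $H$ be the input graph, $U$ its vertex set, and $A=I_m$ its matrix of lifts.
\item \textbf{while} $|U|>\max\{1,m2^{-c_0\Lambda}\}$, perform a \emph{round}, consisting of Lines 3--8.
\item Mark each vertex with at most $4N/|U|$ incident multi-edges independently with probability $1/4$. Let $F$ consist of the marked vertices that send at most half of their weight to marked vertices. Repeat until $|F|\ge|U|/32$.
\item By Lemma~\ref{lem:norms}, find $\tau_e$ with $\norm{a_e}^2\le\tau_e\le8\norm{a_e}^2+1/(2\rho)$ for all multi-edges $e$.
\item Give each multi-edge $e$, with endpoints $u,v$, exactly $k_e=\lceil\rho(\tau_e+w_e/d_u+w_e/d_v)\rceil$ \emph{tickets}. Pair up all tickets arbitrarily, adding a blank one if needed. Each pair is a \emph{slot}.
\item Draw $\xi_s=\walk(s)$ for every slot $s$. Then run $\repair$.
\item For each $v\in F$ in order, output the pivot $\alpha_v=d_v\beta_v$ and the column $c_v=\Gamma u_v/(\sqrt{d_v}\beta_v)$, with $u_v,\beta_v$ as in~\eqref{eq:ubeta}.
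\item Replace $U$ by $U\setminus F$. The new $H$ has one multi-edge for each sampled excursion $P$ with distinct ends. It joins those ends, has weight $w_P$, and has lift $\sqrt{w_P}\,\bar a(P)$.
\item Factor the remaining $L_H$ by Lemma~\ref{lem:finish}, or trivially if $|U|=1$.
}

\algbox{\textbf{Algorithm 2:} $\walk(s)$}{
\item Choose one of the two tickets of $s$ uniformly. If it is blank, return nothing.
\item Give its multi-edge a uniformly random direction, and extend this arc to an excursion $P$.
\item If $|P|>T$, return nothing. Otherwise return $P$ with weight $w_P=2\big/\sum_{e\in P}(k_e/w_e)$.
}

The lifts are stored implicitly. Each new lift is a combination of at most $T$ old ones, so Line 8 replaces $A$ by $AK$ for a sparse matrix $K$. We keep the list of these factors, each stored by rows and by columns.

\paragraph{Columns and error.}
The same samples provide the columns of the factor. For each sampled $P$ and each occurrence of a leg $Q$ in $P$, we \emph{record} $Q$ with weight $w'_Q=2w_P$. At most one leg starts at each interior position of $P$. For $v\in F$, summing over the recorded legs of $v$, define
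\begin{equation}\label{eq:ubeta}
u_v=\frac1{\sqrt{d_v}}\sum_Qw'_Q\,\bar a(Q),\qquad \beta_v=\frac1{d_v}\sum_Qw'_Q .
\end{equation}
If $\beta_v>0$, then $c_v$ is $\ee_v$ minus a probability vector on later vertices. Hence the output is triangular in the order of elimination. The \emph{error matrix} of the round is
\begin{equation}\label{eq:Y}
Y=\sum_{P\text{ sampled}}w_P\,\bar a(P)\bar a(P)^\top+\sum_{v\in F}\frac{u_vu_v^\top}{\max\{\beta_v,1/4\}}-AA^\top .
\end{equation}

\paragraph{Territories and bad events.}
Let $\cI$ be the disjoint union of $[m]$ and $F$. The \emph{pattern} of $a_e$ is the set of coordinates in $[m]$ reachable from $e$ through non-zeros of the stored factors. It contains the support of $a_e$. Two multi-edges are \emph{close} if they lie on a common walk of length at most $T$ with interior in $F$. The \emph{territory} of a slot is the subset of $\cI$ formed as follows: for each multi-edge $f$ close to the multi-edge of one of its tickets, include the pattern of $a_f$ and the endpoints of $f$ in $F$.

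Two indices of $\cI$ are \emph{adjacent} if they share a territory. We write $\Ball(i,r)$ for the ball of radius $r$ about $i$ in this graph. These notions do not depend on the samples $\xi_s$. There is one bad event for each index:
\[
\cB_i=\{\norm{Y^p\ee_i}>\eta^p\}\quad(i\in[m]),\qquad \cB_v=\{\beta_v<1/4\}\quad(v\in F).
\]
For $i\in\cI$, the slots assigned to $\cB_i$ are those whose territories meet $\Ball(i,2p+1)$.

\algbox{\textbf{Algorithm 3:} $\repair$}{
\item By Lemma~\ref{lem:norms}, find $\tau'_i$ with $\norm{Y^p\ee_i}^2\le\tau'_i\le8\norm{Y^p\ee_i}^2+(\eta/2)^{2p}$ for all $i\in[m]$.
\item Put in a queue every $\cB_i$ with $\tau'_i>\eta^{2p}$, and every $\cB_v$ with $\beta_v<1/4$.
\item \textbf{while} the queue is non-empty, remove an event and evaluate it exactly. If it holds, redraw its slots with $\walk$, and enqueue it and all its neighbors.
}

\section{Analysis of the Algorithm using Local Concentration}\label{sec:analysis}

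In Section~\ref{sec:forms} we express the error of a round through a sum of independent terms. Section~\ref{sec:local} states our concentration theorem for such sums. Section~\ref{sec:repair} applies it to \repair{} and proves Theorem~\ref{thm:main}. The lemmas about walks are proved in Section~\ref{sec:walkproofs}, and the concentration theorem in Section~\ref{sec:conc}.

\subsection{The Error of One Round}\label{sec:forms}

Let $Z=\sum_{v\notin U}\alpha_vc_vc_v^\top$ collect the columns output so far. We will show that w.h.p.\ the following invariants hold after $r$ rounds.
\begin{enumerate}
\item[(I1)] $H$ is connected and has at most $N$ multi-edges.
\item[(I2)] $A$ is a product of $r$ matrices, each $O(\Lambda^2)$-tame, with dimensions at most $N$ and at most $TN$ non-zeros.
\item[(I3)] $AA^\top\preceq(1+2r\eta)I$, and $(1-2r\eta)L\preceq Z+L_H\preceq(1+2r\eta)L$.
\end{enumerate}
They hold for $r=0$. Since each round removes at least $|U|/32$ vertices and $n\le2m$, there are at most $\ell$ rounds. In particular (I3) gives $AA^\top\preceq2I$.

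Consider a round that starts with the invariants in force. At least half of the vertices are eligible for marking in Line 3. By Markov's inequality, each eligible vertex joins $F$ with probability at least $1/8$. So $\E|F|\ge|U|/16$, and each attempt succeeds with probability at least $1/32$. Every vertex of $F$ has at most $4N/|U|\le160\rho2^{c_0\Lambda}=2^{O(\Lambda)}$ incident multi-edges.

Suppose that the estimates in Line 4 are correct. Since $\norm{a_e}^2\le2$ and $\sum_e\norm{a_e}^2\le2m$,
\begin{equation}\label{eq:tickets}
1\le k_e\le20\rho,\qquad \sum_ek_e\le\tfrac32N+\rho(16m+n)\le2N-2 .
\end{equation}
Thus there are at most $N$ slots. Until the proof of Theorem~\ref{thm:main}, we condition on everything that happens before Line 6.

For $x\in\R^m$ and a walk $Q$, write $y(Q)=\ip{\bar a(Q)}{x}$. Any assignment of non-negative weights $w_P$ to excursions and $w'_Q$ to legs defines $u_v,\beta_v$ by~\eqref{eq:ubeta}. It also defines a quadratic form in $(x,z)\in\R^m\times\R^F=\R^{\cI}$:
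\begin{align}
&\sum_Pw_P\,y(P)^2+\sum_{v\in F}\ \sum_{\text{legs $Q$ of $v$}}w'_Q\Big[y(Q)^2-\big(y(Q)-z_v/\sqrt{d_v}\big)^2\Big]-\norm{A^\top x}^2\label{eq:form1}\\
&\qquad=\sum_Pw_P\,y(P)^2+\sum_{v\in F}\big(2z_v\ip{u_v}{x}-\beta_vz_v^2\big)-\norm{A^\top x}^2.\label{eq:form2}
\end{align}
We use three such forms. The form $q$ has the sampled weights. The form $\bar q$ is the expectation of $q$ when the slots are independent. The form $q_\infty$ has the ideal weights $w_P=\omega(P)/2$ and $w'_Q=\omega(Q)$ on all excursions and legs.

If all $\beta_v\ge1/4$, then $x^\top Yx=\max_zq(x,z)$. The extra variables $z$ make $q$ additive over the samples, although $Y$ is not. With the ideal weights, elimination is exact.

\begin{lemma}\label{lem:exact}
For every $x$, we have $\max_zq_\infty(x,z)=0$. The coefficients $\beta_v$ of $q_\infty$ are at least $1/2$.
\end{lemma}

\subsection{Local Sampling Schemes and Flat Vectors}\label{sec:local}

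\begin{definition}
A \emph{$(J,\delta,\Delta)$-scheme} on a finite set $\cI$ is a family of independent, finitely valued random variables $\xi_s$, called slots, each with a non-empty territory in $\cI$. Each value of $\xi_s$ carries at most $J$ \emph{atoms}. An atom is a vector $g\in\R^{\cI}$ supported in the territory of $s$, with $\norm g^2\le\delta\le1$, together with a sign $\sigma_g$. Atoms are labeled, so equal vectors may be different atoms. Let $\chi_g$ indicate that the value carrying $g$ is drawn, and let $\pi_g=\E\chi_g$. With balls defined from territories as above, we require:
\begin{enumerate}
\item Each slot has at most $\Delta$ atoms over all its values, each index lies in at most $\Delta$ territories, and each ball of radius one has at most $\Delta$ elements.
\item $\sum_g\pi_ggg^\top\preceq\kappa I$ for a constant $\kappa$.
\end{enumerate}
The \emph{deviation} of the scheme is $X=\sum_g(\chi_g-\pi_g)\sigma_ggg^\top$.
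\end{definition}

In our application, a sampled excursion $P$ carries the positive atom $\sqrt{w_P}\,\bar a(P)$. For each leg $Q$ of a vertex $v$ occurring in $P$, it also carries the positive atom $\sqrt{2w_P}\,\bar a(Q)$ and the negative atom $\sqrt{2w_P}(\bar a(Q)-\ee_v/\sqrt{d_v})$. By~\eqref{eq:form1}, $X$ is the matrix of the form $q-\bar q$.

\begin{lemma}\label{lem:scheme}
The following hold.
\begin{enumerate}
\item These atoms form a $(J,\delta,\Delta)$-scheme with $J=2T$ and $\delta=8T/\rho$.
\item $|\bar q(x,z)-q_\infty(x,z)|\le\mu(\norm x^2+\norm z^2)$ for all $x,z$.
\item $Y_{ij}=0$ unless $j\in\Ball(i,2)$. Each $\cB_i$ is determined by its assigned slots. It can be evaluated, and its slots and neighbors listed, in time $e^{O(\Lambda^6)}$.
\item For every outcome, $Y=A\widehat KD\widehat K^\top A^\top$, where $\widehat K$ and $D$ are $O(\Lambda^2)$-tame and can be built in time $N\Lambda^{O(1)}$. The new factor $K$ in Line 8 is a submatrix of $\widehat K$.
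\end{enumerate}
\end{lemma}

The next lemma reduces a bound on $Y$ at one vector to bounds on $X$ at two related vectors.

\begin{lemma}\label{lem:reduce}
Let $x\in\R^m$ be a unit vector, and suppose that $\beta_v\ge1/4$ for every $v\in F$ adjacent to the support of $x$. There are $z,\bar z\in\R^F$ satisfying
\begin{equation}\label{eq:zlocal}
|z_v|,\ |\bar z_v|\le\Delta^3\max\{|x_i|:i\in[m]\cap\Ball(v,1)\}
\end{equation}
with the following property. If $|h^\top Xh|\le\mu\norm h^2$ for both $h=(x,z)$ and $h=(x,\bar z)$, then $|x^\top Yx|\le\eta/2$.
\end{lemma}

At our sampling rate, $\norm X$ need not be small. We show that $X$ is nevertheless small on vectors whose large entries come in large clusters.

\begin{definition}
A vector $x\in\R^{\cI}$ is \emph{$R$-flat} if, for every $\theta>0$, the set $\{i:|x_i|>\theta\}$ can be covered by at most $\Delta^{-4}\norm x^2/\theta^2$ balls of radius $R$.
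\end{definition}

\begin{theorem}\label{thm:flat}
Consider a $(J,\delta,\Delta)$-scheme in which $|\cI|$, $J$ and the number of slots are at most $n^5$, and $\Delta\ge\max\{1/\delta,\log^2n\}$. Let the integer $R\ge1$ and the real number $\zeta\in[n^{-2},1/8]$ satisfy
\begin{equation}\label{eq:cond}
J\delta R\ln\Delta\cdot\ln(1/\zeta)\le\zeta^2 .
\end{equation}
Draw the slots from any distribution under which each event determined by $k$ slots has at most $\exp(k\Delta^{-R-2})$ times its probability under independent draws. Keep the numbers $\pi_g$ of the independent draws in the definition of $X$. Then w.h.p.\ $|x^\top Xx|=O(\zeta)\norm x^2$ simultaneously for all $R$-flat $x$.
\end{theorem}

\subsection{Analyzing \repair{} and the Full Algorithm}\label{sec:repair}

\begin{lemma}\label{lem:rare}
Under independent draws, each of the events $\beta_v<1/4$, for $v\in F$, and $\norm{Y^p\ee_i}>(\eta/2)^p$, for $i\in[m]$, has probability at most $e^{-\Lambda^7}$.
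\end{lemma}

\begin{proof}
Fix $i\in\cI$ and restrict all atoms to $\Ball(i,2p+1)$, which has at most $\Delta^{2p+1}=e^{O(\Lambda^6)}$ elements. Let $G_s^+$ and $G_s^-$ be the sums of $gg^\top$ over the positive and negative restricted atoms drawn by slot $s$. Both have norm at most $J\delta$, so
\[
(G_s^+-G_s^-)^2\preceq2(G_s^+)^2+2(G_s^-)^2\preceq2J\delta(G_s^++G_s^-).
\]
Theorem~\ref{thm:bern} therefore applies with $M,V=O(J\delta)=O(\eps^2\Lambda^{-12})$. Take $h=\Lambda^8$. Except with probability $e^{-\Lambda^7}$, the principal submatrix of $X$ on this ball has norm $O(\eps\Lambda^{-2})\le\mu$. Assume that this is so.

Evaluate the three forms at $(0,\ee_v)$. Lemma~\ref{lem:exact} and Lemma~\ref{lem:scheme}(2) give $\beta_v\ge1/2-2\mu\ge1/4$ for every $v\in F$ in the ball. This proves the claim for $i\in F$.

Now let $i\in[m]$. For any unit $x$ supported on $[m]\cap\Ball(i,2p)$, the two vectors in Lemma~\ref{lem:reduce} are supported on $\Ball(i,2p+1)$. So the principal submatrix of $Y$ on $[m]\cap\Ball(i,2p)$ has norm at most $\eta/2$. By Lemma~\ref{lem:scheme}(3), $Y^p\ee_i$ can be computed within that submatrix. Hence its norm is at most $(\eta/2)^p$.
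\end{proof}

\begin{lemma}\label{lem:repair}
With high probability, \repair{} ends with $\norm Y\le2\eta$ and all $\beta_v\ge1/4$. The expected work on runs where its estimates $\tau'_i$ are correct is $N\Lambda^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{Running time.} By (I2) and Lemma~\ref{lem:scheme}(4), $Y^p$ is a product of $O(\Lambda^4)$ matrices that are $O(\Lambda^2)$-tame and have size $N\Lambda^{O(1)}$. The additive accuracy we need is $2^{-O(\Lambda^4)}$. So the estimates take time $N\Lambda^{O(1)}$ and are correct w.h.p. When they are correct, the queue always contains every bad event that holds. Thus \repair{} is a run of the Moser--Tardos process. For the analysis, if the estimates are wrong we imagine continuing the process until it ends.

Each bad event has $e^{O(\Lambda^6)}$ slots, and each slot is assigned to $e^{O(\Lambda^6)}$ bad events. By Lemma~\ref{lem:rare}, Theorem~\ref{thm:mt} applies with $\gamma=2e^{-\Lambda^7}$. So the expected number of resamplings is $O(me^{-\Lambda^7})$. If $\norm{Y^p\ee_i}\le(\eta/2)^p$, a correct estimate has $\tau'_i\le9(\eta/2)^{2p}<\eta^{2p}$. Hence the initial queue also has expected size $O(me^{-\Lambda^7})$, counting only runs with correct estimates. By Lemma~\ref{lem:scheme}(3), the loop takes expected time $me^{O(\Lambda^6)-\Lambda^7}=O(m)$.

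\emph{Flat vectors.} Let $R=4p+1$ and $\zeta=\eps/\Lambda^2$. The left side of~\eqref{eq:cond} is $O(\Lambda^9/\rho)=O(\eps^2\Lambda^{-5})$, so~\eqref{eq:cond} holds. By Theorem~\ref{thm:mt}, resampling multiplies the probability of an event on $k$ slots by at most
\[
\exp\big(ke^{O(\Lambda^6)-\Lambda^7}\big)\le\exp(k\Delta^{-R-2}).
\]
Theorem~\ref{thm:flat} shows that, w.h.p., the final samples satisfy
\begin{equation}\label{eq:flatgood}
|h^\top Xh|\le O(\zeta)\norm h^2\le\mu\norm h^2\qquad\text{for all $R$-flat }h .
\end{equation}

\emph{Eigenvectors.} Assume~\eqref{eq:flatgood} and that no bad event holds. Suppose that $Yx=\lambda x$ with $\norm x=1$ and $|\lambda|>2\eta$. Since $Y^p\ee_i$ is supported on $\Ball(i,2p)$,
\[
|x_i|=|\lambda|^{-p}\,|\ip{Y^p\ee_i}{x}|\le2^{-p}\,\norm{x|_{\Ball(i,2p)}} .
\]
Among the indices with $|x_i|>\theta$, choose a maximal family whose balls of radius $2p$ are disjoint. Each of these balls carries squared mass at least $4^p\theta^2$. So the family has at most $4^{-p}\theta^{-2}=\Delta^{-10}\theta^{-2}$ members. By maximality, their balls of radius $4p$ cover $\{i:|x_i|>\theta\}$.

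Let $h$ be either vector from Lemma~\ref{lem:reduce}. By~\eqref{eq:zlocal}, every entry of $h$ larger than $\theta$ in absolute value lies within distance one of $\{i:|x_i|>\theta/\Delta^3\}$. These entries are therefore covered by at most $\Delta^{-4}\theta^{-2}$ balls of radius $R$. As $\norm h\ge1$, the vector $h$ is $R$-flat. Now~\eqref{eq:flatgood} and Lemma~\ref{lem:reduce} give $|\lambda|\le\eta/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check that a round preserves the invariants w.h.p. Let primes denote the state after the round. We have $\alpha_vc_vc_v^\top=\Gamma u_vu_v^\top\Gamma^\top/\beta_v$, and $\Gamma\bar a(P)=0$ when the ends of $P$ coincide. Since all $\beta_v\ge1/4$, equation~\eqref{eq:Y} gives
\[
(Z'+L_{H'})-(Z+L_H)=\Gamma Y\Gamma^\top,\qquad A'A'^\top\preceq AA^\top+Y .
\]
Lemma~\ref{lem:repair} and~\eqref{eq:push} now yield (I3). In particular $Z'+L_{H'}$ has rank $n-1$. Since $Z'$ has rank at most $n-|U'|$, the Laplacian $L_{H'}$ has rank at least $|U'|-1$, so $H'$ is connected. Together with~\eqref{eq:tickets}, this gives (I1). Lemma~\ref{lem:scheme}(4) gives (I2).

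After the last round, $Z+L_H$ is within $\pm(\eps/4)L$ of $L$, and $L_H\preceq2L$. Line 9 adds an error within $\pm(\eps/4)L_H$. The total is within $\pm\eps L$.

Each round takes expected time $N\Lambda^{O(1)}$; a step of a random walk costs $O(\Lambda)$ by binary search. Each round outputs at most $TN$ off-diagonal entries, for a total of $\ell TN=O(\eps^{-2}m\Lambda^{16})$. By the stopping rule, Line 9 takes expected time $O(N)$ and adds $O(m)$ entries in expectation.

These bounds count the work done before any high-probability guarantee fails, and that work has expectation at most $n^5$. To cover the other runs, abort on any undefined operation or after $n^{c+6}$ steps. Choose constants so that all guarantees hold together with probability at least $1-n^{-c-7}$. Failed runs then add $O(1)$ to the expectations. By Markov's inequality, a run reaches the time limit before any failure with probability at most $n^{-c-1}$.
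\end{proof}

\begin{remark}
Packing several numbers into a word is used only in Lemma~\ref{lem:norms}. Carrying out its projections one at a time in real arithmetic multiplies the running time by at most $O(\log n)$ and leaves the size bound unchanged.
\end{remark}

\section{Walk Sampling Proofs}\label{sec:walkproofs}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Every arc from $v$ to a vertex outside $F$ is a leg of $v$, so $\beta_v\ge1/2$.

Let $y$ be any function on arcs that changes sign under reversal, extended additively to walks. For a function $\phi$ on vertices and an arc $e$ from $u$ to $v$, put $\nabla\phi(e)=\phi(u)-\phi(v)$. Let $F_j$ consist of the first $j$ vertices of $F$, and define
\[
\cE_j(y)=\min_{\phi\text{ supported on }F_j}\ \frac12\sum_{\text{arcs }e}w_e\big(y(e)-\nabla\phi(e)\big)^2 .
\]
We claim that
\begin{equation}\label{eq:energy}
\cE_j(y)=\frac12\sum_P\omega(P)\,y(P)^2,
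\end{equation}
where $P$ ranges over the excursions defined with $F_j$ in place of $F$.

Let $y'=y-\nabla\phi$ for a minimizing $\phi$. Then $y'(P)=y(P)$ for each such $P$. At each $v\in F_j$, optimality gives $\sum_ew_ey'(e)=0$, summed over the arcs leaving $v$. Fix a first arc $e_1$ whose tail is outside $F_j$, and continue by a random walk until it is outside $F_j$. This produces $P$ with probability $\omega(P)/w_{e_1}$. The values of $y'$ on the later arcs are bounded martingale differences, and the length has a geometric tail. Hence $\E\,y'(P)^2=\E\sum_{e\in P}y'(e)^2$. Multiply by $w_{e_1}/2$ and sum over $e_1$. By~\eqref{eq:occ} for $F_j$, the right side becomes $\frac12\sum_ew_ey'(e)^2$. This proves~\eqref{eq:energy}.

Let $v$ be the $j$th vertex of $F$. Then $\cE_j(y)=\min_{t\in\R}\cE_{j-1}(y-t\nabla\ee_v)$. In formula~\eqref{eq:energy} for $\cE_{j-1}$, the shift by $t$ affects only the excursions with exactly one end at $v$. These are the legs of $v$ and their reversals. Thus
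\[
\cE_{j-1}(y)-\cE_j(y)=\max_t\sum_{\text{legs $Q$ of $v$}}\omega(Q)\big[y(Q)^2-(y(Q)-t)^2\big].
\]
Take $y(e)=\ip{\bar a(e)}{x}$, so that $\cE_0(y)=\norm{A^\top x}^2$. Write $t=z_v/\sqrt{d_v}$, sum over $j$, and apply~\eqref{eq:energy} with $j=|F|$. The result is $\max_zq_\infty(x,z)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
\emph{Norms of atoms.} Let $Q$ be a sub-walk of an excursion $P$ with $|P|\le T$. By Cauchy--Schwarz and $k_e\ge\rho\norm{a_e}^2$,
\[
\norm{\bar a(Q)}^2\le T\sum_{e\in P}\frac{\norm{a_e}^2}{w_e}\le\frac T\rho\sum_{e\in P}\frac{k_e}{w_e}=\frac{2T}{\rho w_P}.
\]
If $v$ is an endpoint of $e\in P$, then $w_P/d_v\le2w_e/(k_ed_v)\le2/\rho$. So every atom has squared norm at most $(4T+4)/\rho\le\delta$. An excursion $P$ carries fewer than $2|P|$ atoms.

\emph{Means and truncation.} First imagine that long excursions are kept. Each arc $e$ is chosen $k_e/4$ times in expectation. The expected total weight given to an excursion $P$ is therefore
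\[
w_P\sum_{e\in P}\frac{k_e}4\cdot\frac{\omega(P)}{w_e}=\frac{\omega(P)}2 .
\]
By~\eqref{eq:occ}, the expected recorded weight of a leg $Q$ is then $\omega(Q)$. So the expectation would be $q_\infty$. The form $\bar q$ differs from it exactly by the atoms of excursions longer than $T$.

For an arc $e$ with tail $v$, put $\varphi(e)=y(e)^2+z_v^2/d_v$, where $z_v=0$ outside $F$. Then
\[
\sum_{\text{arcs }e}w_e\varphi(e)=2\norm{A^\top x}^2+\norm z^2\le4\norm{(x,z)}^2 .
\]
By Cauchy--Schwarz, the atoms of $P$ satisfy $\sum_g\ip g{(x,z)}^2\le8w_P|P|^2\sum_{e\in P}\varphi(e)$. Let $\E_e$ denote expectation over the extension $P$ of the arc $e$. The expected sum of $\ip g{(x,z)}^2$ over the atoms of excursions longer than $t$ is at most
\[
4\sum_{|P|>t}\omega(P)|P|^2\sum_{e\in P}\varphi(e)
=4\sum_{\text{arcs }e}w_e\varphi(e)\,\E_e\big[|P|^2\mathbf 1_{|P|>t}\big]
=O(2^{-t/4})\norm{(x,z)}^2 .
\]
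Taking $t=0$ gives $\sum_g\pi_ggg^\top\preceq O(1)I$. Taking $t=T$ gives part 2, because $\mu\ge2^{-O(\Lambda)}$.

\emph{Locality.} Vertices of $F$ have $2^{O(\Lambda)}$ incident multi-edges. So each multi-edge lies on $2^{O(\Lambda^2)}$ walks of length at most $T$ with interior in $F$, and is close to $2^{O(\Lambda^2)}$ multi-edges. We regard ``nothing'' as a single value with no atoms, so a slot has $2^{O(\Lambda^2)}$ atoms in all. By (I2), each pattern has size $2^{O(\Lambda^3)}$, and each coordinate lies in $2^{O(\Lambda^3)}$ patterns. Closeness is symmetric, and each multi-edge has at most $20\rho$ tickets. Hence each territory has size $2^{O(\Lambda^3)}$, and each index lies in $2^{O(\Lambda^3)}$ territories. Choosing $\Delta$ large enough completes part 1.

Each $a_e$ and each sampled $\bar a(P)$ is supported in one territory. The vector $u_v$ is supported in $\Ball(v,1)$, and $u_v,\beta_v$ depend only on slots whose territories contain $v$. So $Y_{ij}=0$ unless $j\in\Ball(i,2)$. It follows that $Y^p\ee_i$ depends only on the principal submatrix of $Y$ on $[m]\cap\Ball(i,2p)$. This submatrix is determined by the slots assigned to $\cB_i$. Using the adjacency lists of $H$ and the stored factors, we can list a territory, list the territories containing an index, or compute a lift, in time $\Delta^{O(1)}$. Exploring the balls involved and computing $Y^p\ee_i$ directly thus takes time $\Delta^{O(p)}=e^{O(\Lambda^6)}$. This is part 3.

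\emph{Factored form.} Let $\widehat K=[K_1\ K_2\ I]$. Here the columns of $K_1$ express the vectors $\sqrt{w_P}\,\bar a(P)$ in terms of the $a_e$, and the columns of $K_2$ do the same for the $u_v$. Let $D$ be diagonal, with entries $1$, $1/\max\{\beta_v,1/4\}$ and $-1$ on the three blocks. Then $Y=A\widehat KD\widehat K^\top A^\top$.

An occurrence of $e$ in $P$ contributes $\pm\sqrt{w_P/w_e}$ to $K_1$. An occurrence in a recorded leg of $v$ contributes $\pm2w_P/\sqrt{d_vw_e}$ to $K_2$. Both are $O(1)$, since $w_P\le2w_e$ and $w_P\le2d_v/\rho$. There are $O(T^2N)$ contributions in total. By the counts above, there are $2^{O(\Lambda^2)}$ in any row or column. This proves part 4, with constants that do not depend on the round.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Fix the unit vector $x$. Call a form of type~\eqref{eq:form2} \emph{regular} if $\beta_v\ge1/4$ whenever $\ip{u_v}x\ne0$. A regular form attains its maximum $M$ over $z$ at $z_v=\ip{u_v}x/\beta_v$, where we take $z_v=0$ if $\ip{u_v}x=0$. Since $M\ge\sum_v\beta_vz_v^2-\norm{A^\top x}^2$, this maximizer has $\norm z^2\le4(M+2)$.

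Consider two regular forms with maxima $M'$ and $M''$, where $M''\le1$. Suppose that they differ by at most $\mu(1+\norm z^2)$ at each of their two maximizers. Evaluating at these two points gives
\[
M''-M'\le13\mu,\qquad M'-M''\le\mu(9+4M')\le13\mu+4\mu(M'-M'').
\]
Hence $|M'-M''|\le14\mu$.

The form $q_\infty$ is regular by Lemma~\ref{lem:exact}. So is $\bar q$, since Lemma~\ref{lem:scheme}(2) at $(0,\ee_v)$ shows that its coefficients $\beta_v$ are at least $1/2-\mu$. The form $q$ is regular by hypothesis, and its maximum is $x^\top Yx$. Let $z$ and $\bar z$ be the maximizers of $q$ and $\bar q$. Comparing $\bar q$ with $q_\infty$ gives $|\bar q(x,\bar z)|\le14\mu$. Under the stated bounds on $X$, comparing $q$ with $\bar q$ gives $|x^\top Yx|\le28\mu\le\eta/2$.

Finally, $u_v$ is a sum of at most $\Delta T$ terms. Each is an atom times a number $\sqrt{2w_P/d_v}\le1$, so each has $\ell_1$ norm at most $\sqrt\Delta$. Thus, in every outcome, $u_v$ is supported in $\Ball(v,1)$ and $4\norm{u_v}_1\le\Delta^3$. The same holds for its mean. This proves~\eqref{eq:zlocal}.
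\end{proof}

\section{Matrix Concentration Analysis}\label{sec:conc}

We prove Theorem~\ref{thm:flat} by describing each flat vector at a sequence of scales and taking a union bound over the descriptions. Naming a location in $\cI$ costs $O(\log n)$ bits, but a flat vector needs few locations. Everything else is named relative to them.

By treating the positive and negative atoms separately, we may assume that all signs are positive. Let $\theta_j=2^{-j}$. Choose $j^*=O(\log n)$ so that $J\theta_{j^*}$ times the number of slots is at most $\zeta$. Put
\[
B=\Delta^{R+2},\qquad r_j=\lfloor\Delta^{-2}\theta_j^{-2}\rfloor .
\]

\subsection{Describing a Flat Vector}

Let $x$ be an $R$-flat unit vector, and let $y_g=|\ip gx|\le1$. For $1\le j\le j^*$, choose a set $C_j$ of at most $r_j$ centers whose balls of radius $R$ cover $\{i:|x_i|>\theta_j/\Delta\}$. At most $r_j\Delta^{R+1}$ slots have a territory that meets these balls. Let $\cU_j$ be the set of all atoms of those slots, so that $|\cU_j|\le r_jB$. Every atom has $\ell_1$ norm at most $\Delta$. Therefore $y_g\le\theta_j$ for $g\notin\cU_j$.

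We approximate $x$ greedily, starting from $x'=0$ and running stages $j=1,\dots,j^*$. In stage $j$, while some $g\in\cU_j$ has $|\ip g{x-x'}|>\theta_j$, add $\pm(\theta_j/\delta)g$ to $x'$, using the sign of that inner product. Such a step reduces $\norm{x-x'}^2$ by at least $2\theta_j^2/\delta-\theta_j^2\norm g^2/\delta^2\ge\theta_j^2/\delta$. So if stage $j$ makes $t_j$ steps, then
\begin{equation}\label{eq:steps}
\sum_jt_j\theta_j^2\le\delta .
\end{equation}
Let $x^{(j)}$ be the value of $x'$ after stage $j$. Set $y_g^{(j)}=\max\{0,|\ip g{x^{(j)}}|-\theta_j\}$ for $g\in\cU_j$. Set $y_g^{(j)}=0$ for $g\notin\cU_j$ and for $j=0$. Then, for all $g$ and $j$,
\begin{equation}\label{eq:approx}
\max\{0,y_g-2\theta_j\}\le y_g^{(j)}\le y_g .
\end{equation}

We stop refining an atom once its relative error is small. Let $j(g)$ be the first $j\ge1$ with $y_g^{(j)}\ge\theta_j/\zeta$, or $j^*$ if there is none. Define
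\[
f_j(g)=\big(y_g^{(j)}\big)^2-\big(y_g^{(j-1)}\big)^2\ \text{ if }j\le j(g),\qquad f_j(g)=0\ \text{ otherwise}.
\]
By telescoping and~\eqref{eq:approx},
\begin{equation}\label{eq:rem}
0\le y_g^2-\sum_jf_j(g)\le4\theta_{j(g)}y_g\le4\zeta y_g^2+4\theta_{j^*}.
\end{equation}
For $j\le j(g)$ we have $y_g\le\theta_{j-1}/\zeta+2\theta_{j-1}\le4\theta_j/\zeta$. Using~\eqref{eq:approx} again,
\begin{equation}\label{eq:sup}
|f_j(g)|\le\min\{y_g^2,\,8\theta_jy_g\},\qquad |f_j(g)|\le32\theta_j^2/\zeta .
\end{equation}
It follows that
\begin{equation}\label{eq:var}
\sum_j\frac{f_j(g)^2}{\theta_j^2}\le y_g^2\sum_{j:\ \theta_j\ge\zeta y_g/4}\min\Big\{\frac{y_g^2}{\theta_j^2},64\Big\}=O\big(y_g^2\ln(1/\zeta)\big).
\end{equation}

The \emph{description of $x$ up to stage $j$} lists, for each $i\le j$, the set $C_i$ and the multiset of pairs (atom, step sign) used in stage $i$. It determines $\cU_i$ and $x^{(i)}$ for $i\le j$. Hence it determines the function $f_j$.

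\subsection{The Union Bound}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Fix $j$ and a description up to stage $j$ that arises from some flat unit vector. The set of these descriptions does not depend on the samples. For a large constant $c_1$, put
\[
h_j=\sum_{i\le j}\big(t_i\ln(4B)+c_1r_i\ln n\big),\qquad V_j=\sum_g\pi_gf_j(g)^2 .
\]
Under independent draws, $\sum_g(\chi_g-\pi_g)f_j(g)$ is a sum of independent centered variables, one per slot. By~\eqref{eq:sup}, each is at most $64J\theta_j^2/\zeta$ in absolute value. By Cauchy--Schwarz, their total variance is at most $JV_j$. Theorem~\ref{thm:bern} gives
\begin{equation}\label{eq:link}
\Big|\sum_g(\chi_g-\pi_g)f_j(g)\Big|\le2\sqrt{JV_jh_j}+128J\theta_j^2h_j/\zeta
\end{equation}
except with probability $2e^{-h_j}$. The function $f_j$ vanishes outside $\cU_j\cup\cU_{j-1}$, where $\cU_0=\emptyset$. So this event is determined by at most $2r_j\Delta^{R+1}\le r_jB$ slots. Under the distribution in the theorem,~\eqref{eq:link} therefore fails with probability at most $2e^{r_j-h_j}$.

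If $r_j=0$, then $f_j=0$ and~\eqref{eq:link} always holds. Otherwise we sum over descriptions. There are at most $(|\cI|+1)^{r_i}$ choices of $C_i$. Given $C_i$, there are at most $2r_iB$ pairs of an atom in $\cU_i$ and a sign. The sum of $(4B)^{-t}$ over all multisets of these pairs, where $t$ is the size of the multiset, is at most
\[
\Big(1-\frac1{4B}\Big)^{-2r_iB}\le e^{r_i}.
\]
The total failure probability at stage $j$ is thus at most $2\prod_{i\le j}\big(e^2(|\cI|+1)n^{-c_1}\big)^{r_i}$. Since $r_j\ge1$, this is $O(n^{5-c_1})$. So w.h.p.~\eqref{eq:link} holds for every $j$ and every description. Assume that it does.

Let $x$ be any $R$-flat unit vector. By~\eqref{eq:steps} and $\Delta^{-2}\log^2n\le\delta$,
\[
\sum_j\theta_j^2h_j\le\frac43\sum_i\theta_i^2\big(t_i\ln(4B)+c_1r_i\ln n\big)
\le\frac43\big(\delta\ln(4B)+c_1\Delta^{-2}j^*\ln n\big)=O(\delta R\ln\Delta).
\]
By~\eqref{eq:var} and $\sum_g\pi_gy_g^2\le\kappa$, we have $\sum_jV_j/\theta_j^2=O(\ln(1/\zeta))$. Sum~\eqref{eq:link} over $j$, and apply Cauchy--Schwarz and then~\eqref{eq:cond}:
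\[
\Big|\sum_g(\chi_g-\pi_g)\sum_jf_j(g)\Big|
=O\Big(\sqrt{J\delta R\ln\Delta\cdot\ln(1/\zeta)}+\frac{J\delta R\ln\Delta}{\zeta}\Big)=O(\zeta).
\]
Finally, $x^\top Xx=\sum_g(\chi_g-\pi_g)y_g^2$. Both $\sum_g\chi_gy_g^2$ and $\sum_g\pi_gy_g^2$ are at most $\kappa+|x^\top Xx|$. The remainders in~\eqref{eq:rem} are non-negative, so by the choice of $j^*$,
\[
|x^\top Xx|\le O(\zeta)+4\zeta\big(\kappa+|x^\top Xx|\big)+4\zeta .
\]
Since $\zeta\le1/8$, this gives $|x^\top Xx|=O(\zeta)$.
\end{proof}

\begin{thebibliography}{KLPSS16}\small
\bibitem[Ach03]{Ach03} D. Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem[BKZ26]{BKZ26} Y. Baumann, R. Kyng, and G. Z\"ocklein. VAC: A volume-sampling-based elimination rule for approximate Cholesky factorization. arXiv:2609.20241, 2026.
\bibitem[BL06]{BL06} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
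\bibitem[Bou14]{Bou14} J. Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, 2014.
\bibitem[BZ26]{BZ26} Y. Baumann and G. Z\"ocklein. Parallel spectral graph sparsification via low diameter decompositions. arXiv:2607.25059, 2026.
\bibitem[CLM+15]{CLM15} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015. arXiv:1408.5099.
\bibitem[CMG26]{CMG26} M. Chaitanya, C. Musco, and A. Gionis. CAST: Canonical approximate Schur tree for approximate Cholesky on graphs. arXiv:2609.09255, 2026.
\bibitem[DGGP19]{DGGP19} D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. In \emph{STOC}, 2019.
\bibitem[DPPR17]{DPPR17} D. Durfee, J. Peebles, R. Peng, and A. B. Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. In \emph{FOCS}, 2017.
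\bibitem[EEST08]{EEST08} M. Elkin, Y. Emek, D. A. Spielman, and S.-H. Teng. Lower-stretch spanning trees. \emph{SIAM J. Comput.}, 2008.
\bibitem[GKS23]{GKS23} Y. Gao, R. Kyng, and D. A. Spielman. Robust and practical solution of Laplacian equations by approximate elimination. arXiv:2303.00709, 2023.
\bibitem[HR16]{HR16} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{SODA}, 2016.
\bibitem[HSS11]{HSS11} B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lov\'asz local lemma. \emph{J. ACM}, 2011. arXiv:1001.1231.
\bibitem[HT84]{HT84} D. Harel and R. E. Tarjan. Fast algorithms for finding nearest common ancestors. \emph{SIAM J. Comput.}, 1984.
\bibitem[JS21]{JS21} A. Jambulapati and A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. In \emph{SODA}, 2021.
\bibitem[KLP16]{KLP16} I. Koutis, A. Levin, and R. Peng. Faster spectral sparsification and numerical algorithms for SDD matrices. \emph{ACM Trans. Algorithms}, 2016.
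\bibitem[KLPSS16]{KLPSS16} R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In \emph{STOC}, 2016. arXiv:1512.01892.
\bibitem[KS16]{KS16} R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. In \emph{FOCS}, 2016. arXiv:1605.02353.
\bibitem[LPS88]{LPS88} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 1988.
\bibitem[LPS15]{LPS15} Y. T. Lee, R. Peng, and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.
\bibitem[MT10]{MT10} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 2010.
\bibitem[SS11]{SS11} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 2011.
\bibitem[ST04]{ST04} D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In \emph{STOC}, 2004.
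\bibitem[SZ23]{SZ23} S. Sachdeva and Y. Zhao. A simple and efficient parallel Laplacian solver. In \emph{SPAA}, 2023. arXiv:2304.14345.
\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Vau26]{Vau26} T. Vaughn. Linear-size spectral sparsification by sign descent. arXiv:2611.27907, 2026.
\end{thebibliography}

\appendix

\section{Estimating Row Norms of Tame Products}\label{app:norms}

The proof combines a random projection with two standard word-level techniques, Kronecker substitution and table lookup.

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
Round every entry of every factor toward zero to a multiple of $2^{-s}$. By binary search this takes $O(s+b)$ operations per entry. Each factor has absolute row sums at most $2^{2b}$, before and after rounding. Its rounding error has absolute row sums at most $2^{b-s}$. So each row of the rounded product $\widetilde M$ is within $t2^{2bt-s}$ of the corresponding row of $M$, in $\ell_1$ and hence in $\ell_2$. Choose $s=O(tb)$ so that this is at most $\xi=2^{-b-2}$.

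Take $k=O(\log n)$ independent uniform sign vectors $g_1,\dots,g_k$, and let $\hat\tau_i=\frac1k\sum_j(\widetilde Mg_j)_i^2$. By~\cite{Ach03}, w.h.p.\ $\frac23\norm{\widetilde M_i}^2\le\hat\tau_i\le\frac43\norm{\widetilde M_i}^2$ for all $i$. Then $\tau_i=3\hat\tau_i+2\xi^2$ satisfies
\[
\norm{M_i}^2\le\tau_i\le8\norm{M_i}^2+10\xi^2\le8\norm{M_i}^2+2^{-b}.
\]

It remains to compute the $\hat\tau_i$. Scale each rounded factor by $2^s$ to make it integral. All integers that arise in applying these factors to a sign vector have absolute value less than $2^{W-1}$, for some $W=O(t^2b)$. Represent the $k$ values $v_1,\dots,v_k$ at a coordinate by the single signed integer $\sum_jv_j2^{W(j-1)}$. It has $O(W\log n)$ bits, so it occupies $O(W)$ words. This encoding is linear. We can therefore apply a factor to all $k$ vectors with one multi-word multiplication and addition per non-zero, at a cost of $W^{O(1)}$ each.

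Let $o=\sum_j2^{W(j-1)}$. To generate the initial signs at a coordinate, take the bitwise AND of $o$ with random words, double it, and subtract $o$. At the end, add $2^{W-1}o$ to each result. Its digits in base $2^W$ are then the numbers $v_j+2^{W-1}$.

We need $\sum_jv_j^2$. If $W>\frac14\log_2n$, then $k=O(W)$ and we compute it directly. Otherwise, tabulate the sum of squares for every block of $\lfloor(\log_2n)/(2W)\rfloor$ digits. The table has at most $\sqrt n$ entries and is built in time $O(n)$. Each row then needs $O(W)$ lookups, after padding the last block with digits $2^{W-1}$. The sum has $O(W+\log\log n)=O(W)$ bits, so it can be converted to a real number and rescaled in time $W^{O(1)}$.
\end{proof}

\section{Factoring the Remaining Graph}\label{app:finish}

The leverage score of a multi-edge $e$ in $H$ is $w_eb_e^\top L_H^+b_e$. We use the following published results, for multi-graphs with $\nu\le n$ vertices and $N\le n^{O(1)}$ multi-edges. On a disconnected graph we apply them to each component.
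\begin{enumerate}
\item[(a)] \cite[Theorem 3.1]{KS16}, with its confidence parameter set to $\Theta(\log n)$: an $\eps$-approximate Cholesky factorization can be computed w.h.p.\ in expected time $O(\eps^{-2}N\log^5n)$.
\item[(b)] Leverage score sampling~\cite{SS11,Tro12}: let $t_e$ be upper bounds on the leverage scores. Keep each $e$ independently with probability at least $\min\{1,C\eps^{-2}t_e\log n\}$, for a suitable constant $C$, and divide its weight by that probability. W.h.p.\ the Laplacian is preserved within a factor $1\pm\eps$.
\item[(c)] \cite{EEST08}: a spanning forest $\cT$ with total stretch $\tr(L_{\cT}^+L_H)\le N\log^{O(1)}n$ can be found in time $N\log^{O(1)}n$.
\item[(d)] \cite[Theorem 2]{CLM15}: for every $a>0$, one can reduce the weights of at most $\nu/a$ multi-edges, possibly to zero, so that all leverage scores in the resulting graph are at most $a$.
\end{enumerate}
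As in~\cite{SS11}, random projections and the factorization from (a) give constant-factor estimates of all leverage scores. With (b), this yields a factor-two sparsifier with $O(\nu\log n)$ edges, w.h.p., in expected time $(N+\nu)\log^{O(1)}n$.

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
Let $S$ contain each multi-edge of $H$, with its original weight, independently with probability $r=(\log n)^{-c_2}$. Compute a sparsifier $S'$ with $O(\nu\log n)$ edges and $\frac12L_S\preceq L_{S'}\preceq2L_S$. Then compute a forest $\cT$ of $S'$ by (c). For a large absolute constant $c_2$, this takes expected time $O(N+\nu\log^{O(1)}n)$.

Let $R_{\cT}(e)$ be the resistance of the path in $\cT$ between the ends of $e$, or $\infty$ if there is no such path. Since $L_{\cT}\preceq2L_H$, the number $t_e=\min\{1,2w_eR_{\cT}(e)\}$ bounds the leverage score of $e$ in $H$. All the $t_e$ can be computed in time $O(N+\nu)$ with nearest common ancestor queries~\cite{HT84}.

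To bound their sum, apply (d) with $a=r/(4C\log n)$, and call the reweighted graph $H^\circ$. This graph is used only in the analysis. By (b), w.h.p.
\[
L_{H^\circ}\preceq\frac2rL_S\preceq\frac4rL_{S'} .
\]
In particular, each multi-edge whose weight was not reduced has both ends in one component of $\cT$. Hence
\[
\sum_et_e\le\frac\nu a+2\tr(L_{\cT}^+L_{H^\circ})\le\frac\nu a+\frac8r\tr(L_{\cT}^+L_{S'})=\nu\log^{O(1)}n .
\]
Now sample $H$ by (b) with accuracy $\eps/10$, which leaves $\eps^{-2}\nu\log^{O(1)}n$ edges in expectation. Apply (a) to the result with accuracy $\eps/10$. The combined error is at most $\eps/4$, and the last step costs $\eps^{-4}\nu\log^{O(1)}n=O(\nu2^{c_0\Lambda})$ in expectation. On the polynomially unlikely failures every step still takes polynomial expected time, so they do not affect the bounds.
\end{proof}

\section{A Lower Bound on the Size of the Factor}\label{app:lower}

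\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lceil\log_2(1/\eps)\rceil$. Choose $d=\Theta(k^8)$ such that $d-1$ is a prime congruent to $1$ modulo $4$. Let $t$ be the largest integer with $d^t\le\eps^{-2}k^{-3}$. For small $\eps$ we have $1\le t\le k$. By~\cite{LPS88}, there are arbitrarily large connected $d$-regular graphs with girth greater than $2t$ whose random walk matrices have all eigenvalues other than $1$ at most $2/\sqrt d$ in absolute value.

Take such a graph and any $\eps$-approximate factorization of its Laplacian. Number the vertices in elimination order, so that the approximation is $Z=\cL\cD\cL^\top$. Let $s=\lfloor n/k\rfloor$. Let $V_1$ be the first $n-2s$ vertices, $V_2$ the next $s$, and $V_3$ the last $s$.

Consider the probability that a stationary random walk of length $t$ starts in $V_2$, has its interior in $V_1$, and ends in $V_3$. Replacing one transition matrix by the projection onto constant vectors changes this probability by at most $2/\sqrt d$. So it is at least
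\[
(s/n)^2(1-2s/n)^{t-1}-2t/\sqrt d=\Omega(k^{-2}).
\]
The walk backtracks with probability at most $t/d=O(k^{-7})$. Hence there are $\Omega(nd^t/k^2)$ non-backtracking walks of this kind. By the girth assumption, they have distinct pairs of endpoints $(v,u)\in V_2\times V_3$. Call these pairs \emph{linked}.

Fix $v\in V_2$, and let $S$ and $\widetilde S$ be the Schur complements of $L$ and $Z$ onto $\{v,\dots,n\}$. Expand the inverse of the eliminated block of $L$ as a Neumann series. This shows that $-S(u,v)$ is the sum of $\omega(Q)$ over walks $Q$ from $v$ to $u$ with interior before $v$. Thus $|S(u,v)|\ge d^{1-t}$ if $(v,u)$ is linked.

Taking Schur complements preserves the order $\preceq$, and $\norm S\le\norm L\le2d$. So $\norm{\widetilde S-S}\le2d\eps$. The leading $(n-1)\times(n-1)$ block of $Z$ is positive definite, so the first $n-1$ diagonal entries of $\cL$ and $\cD$ are non-zero. Consequently column $v$ of $\widetilde S$ is a multiple of column $v$ of $\cL$. Each linked pair $(v,u)$ with $\cL(u,v)=0$ therefore contributes at least $d^{2-2t}$ to $\norm{(\widetilde S-S)\ee_v}^2\le4d^2\eps^2$. For each $v$ there are at most $4\eps^2d^{2t}\le4d^t/k^3$ such pairs.

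Summing over $v$, and using $d^t>\eps^{-2}k^{-3}/d$ and $m=nd/2$, the number of non-zeros in $\cL$ is at least
\[
\Omega\Big(\frac{nd^t}{k^2}\Big)-\frac{4nd^t}{k^3}=\Omega\Big(\frac{\eps^{-2}m}{d^2k^5}\Big)=\Omega\Big(\frac{\eps^{-2}m}{k^{21}}\Big).\qedhere
\]
\end{proof}

\end{document}
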